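# Parameterized Bicriteria Approximation Schemes for Clustering with Arbitrary Outlier Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data are noisy, so a clustering is usually allowed to leave some points out. We study a general form of this allowance. The input is a set of *requests*, each asking that a given point lie within a given distance of one of $k$ centers, and any number of *budgets*, each bounding a nonnegatively weighted count of the missed requests. Budgets may overlap and may be given by a separation oracle. For feasible instances in $\mathbb R^d$, we give a randomized algorithm that exceeds every distance and every budget by a factor of at most $1+\epsilon$. The centers may be points or $j$-dimensional flats, and the running time is $f(k,j,\epsilon)$ times a fixed polynomial, whatever the numbers of outliers and budgets. The same guarantee holds for point centers in doubling and minor-free metrics. As a consequence, we obtain a bicriteria scheme for every monotone norm of the $k$-median or $k$-means costs of arbitrarily many groups, each with its own outliers. Our function $f$ is very large. We show under the randomized Exponential Time Hypothesis that, even on a line, a doubly exponential dependence on the parameters is unavoidable and the budgets cannot be met exactly in fixed-parameter time.

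**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Clustering with Outliers, Parameterized Approximation, Random Sampling

## 1 Introduction

Center-based clustering asks for $k$ centers that are close to a set of $n$ points. Closeness is commonly measured by the sum of the distances ($k$-median), the sum of their squares ($k$-means), or their maximum ($k$-center). A few noisy points can dominate any of these objectives. Charikar *et al.* [9] therefore proposed discarding $m$ points as outliers. Polynomial-time constant factor approximations for this model include those of Krishnaswamy, Li, and Sandeep [21].

Much more accurate solutions are possible when $k$ is small. Without outliers, Kumar, Sabharwal, and Sen [22] gave linear-time $(1+\epsilon)$-approximations in $\mathbb R^d$. Feldman and Schulman [15] handled outliers in time exponential in $m$. Feng *et al.* [16] addressed the case of large $m$. Using random sampling, they obtained a $(1+\epsilon)$-approximation for Euclidean $k$-median in time $nd((k+m)/\epsilon)^{(k/\epsilon)^{O(1)}}$ and a $(6+\epsilon)$-approximation for metric $k$-means. Goyal, Jaiswal, and Kumar [17] improved the latter ratio to $4+\epsilon$.

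A single number $m$ is a coarse description of what may be discarded. For example, it allows a small population to be removed entirely. This has led to models in which each group of points has its own allowance [5]. Anegg *et al.* [3] gave a 4-approximation for $k$-center with a constant number of groups. Agrawal *et al.* [2] treated $k$-median with groups in time exponential in the total number of outliers.

A separate line of work generalizes the objective. Abbasi *et al.* [1] showed that every monotone norm of the vector of distances can be $(1+\epsilon)$-approximated in $f(k,\epsilon)\,\mathrm{poly}(n,d)$ time. Their theorem unifies many earlier schemes. It does not allow outliers, since discarding points makes the objective nonconvex in the distances, and its centers are points.

### 1.1 Our Contributions

We treat general objectives and general outlier constraints as one problem. A *request* $(p,r)$ asks for a center within distance $r$ of $p$. A *budget* puts nonnegative weights on the requests and requires the missed requests to weigh at most 1. An instance is *feasible* if some $k$ centers respect all budgets. An $(\alpha,\beta)$-*approximation* may multiply all radii by $\alpha$ and all budgets by $\beta$.

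For example, equal radii and a single budget with weights $1/m$ give $k$-center with $m$ outliers. A sum of distances is expressed by giving each point several requests with increasing radii.

▶ **Theorem 1.** *Let the centers be $j$-dimensional flats in $\mathbb R^d$, where $0\le j<d$. Given a feasible instance with $n$ requests, a separation oracle for its budgets, and $0<\epsilon\le1$, there is an algorithm that finds a $(1+\epsilon,1+\epsilon)$-approximation with probability at least $1/2$. It takes $f(k,j,\epsilon)\,n^2(n+d)$ time and $f(k,j,\epsilon)\,n^2$ oracle calls, for a computable function $f$.*

▶ **Theorem 2.** *For feasible instances in finite metric spaces, the following can be found with probability at least $1/2$, using $f(k,\epsilon)$ times polynomially many steps and oracle calls:*

*(i) a $(1+\epsilon,1+\epsilon)$-approximation in any fixed class of bounded scatter dimension, such as metrics of bounded doubling dimension or of graphs excluding a fixed minor;*

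*(ii) a $(9,1+\epsilon)$-approximation in arbitrary metrics.*

To state the main application, partition the input points into groups $P_1,\dots,P_G$ with integer allowances $m_g\ge0$. The cost of a group is the sum of the distances, or of the squared distances, of its remaining points. The objective is $\Psi$ of the vector of group costs, where $\Psi$ is a monotone norm given by a value and subgradient oracle.

▶ **Corollary 3.** *In the setting of Theorem 1 or Theorem 2(i), let an upper bound $B>0$ on the optimal objective be given. In $f(k,j,\epsilon)$ times polynomial time, and with probability at least $1/2$, one can find $k$ centers whose objective is at most $(1+\epsilon)B$ after discarding at most $\lfloor(1+\epsilon)m_g\rfloor$ points of each group $P_g$.*

Singleton groups without outliers give the norm objectives of [1], now also for flats. Taking $\epsilon<1/\max_g m_g$ respects all allowances exactly. Thus the largest allowance can replace the total number of outliers as a parameter. To our knowledge, Theorem 1 and Corollary 3 are new even for point centers.

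Our $f$ comes from iterated Ramsey numbers, so the algorithms are not practical. They also do not supersede [16] on its own problem, where exactly $m$ outliers are discarded in time linear in $n$. For general budgets, however, both a large $f$ and some violation are necessary.

▶ **Theorem 4.** *Assume the randomized Exponential Time Hypothesis. Consider feasible instances of encoding length $n$ on the real line, with point centers and explicitly listed budgets. No algorithm finds a $(2,1+\epsilon)$-approximation in time $2^{2^{o(k+1/\epsilon)}}n^{O(1)}$, and none finds a $(2,1)$-approximation in time $f(k)\,n^{O(1)}$ for any $f$.*

The algorithms of [1, 16, 22] guess their way toward a fixed optimal solution. Ours does not try to approach one. It computes many solutions, each allowed to ignore some additional requests, while ensuring that no request is ignored often. It then *merges* some of these solutions. The key fact is that any sufficiently long list of centers contains $L$ members that one center can replace. The new center approximately serves every request served by at least $t$ of these members, where $t$ does not depend on $L$.

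### 1.2 Other Related Work

Clustering with flats is known as projective clustering. The schemes of Har-Peled and Varadarajan [19] and Deshpande *et al.* [12] have $k$, $j$, and $1/\epsilon$ in the exponent of $n$. Har-Peled [18] showed that small coresets need not exist. They do exist for bounded integer coordinates [14, 26, 27]. Ding and Xu [13] obtained linear time by discarding a constant fraction of the input.

Several of our ingredients are known. The reweighting is Clarkson's [11], with the polynomial multiplier used in [4]. Lemma 9 combines the charging method of Bar-Yehuda and Even [6] with the use of violated weightings in [1]. Lemma 13 adapts the small spanning sets of [19], and Lemma 14 uses the perceptron argument [23]. The closest relatives of our merging argument are Ramsey-type theorems in fixed dimension: Pór's theorem on vector sequences [24], which extends a lemma of Rosenthal, and the one-sided approximants of Bukh and Nivasch [8]. Our bounds are independent of the dimension, and we do not use these two results.

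## 2 Preliminaries

A request is a pair $(p,r)$ with $r>0$. A center $x$ *$\alpha$-serves* it if $\mathrm{dist}(p,x)\le\alpha r$, and *serves* it if this holds with $\alpha=1$.

▶ **Definition 5** (clustering with outlier budgets). *An instance consists of an integer $k$, an indexed set $R$ of $n$ requests, and a family $\mathcal W\subseteq\mathbb R_{\ge0}^R$ of budgets. For a $k$-tuple $X$ of centers, let $\mathrm{miss}_\alpha(X)$ be the set of requests that no center of $X$ $\alpha$-serves. Then $X$ is an $(\alpha,\beta)$-approximation if $w(\mathrm{miss}_\alpha(X))\le\beta$ for all $w\in\mathcal W$. The instance is feasible if it has a $(1,1)$-approximation.*

Here $w(A)=\sum_{\rho\in A}w_\rho$. The family $\mathcal W$ may be infinite. Given $A\subseteq R$ and $\theta\ge1$, the *separation oracle* returns some $w\in\mathcal W$ with $w(A)>\theta$, or reports that none exists. Our algorithms run on a real RAM with square roots and random sampling. The lower bounds concern the usual bit model.

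We use two classical results.

▶ **Theorem 6** (Ramsey [25]). *For all $a,c,L$ there is a computable $N$ such that every $c$-coloring of the $a$-subsets of an $N$-set has an $L$-subset whose $a$-subsets all have the same color.*

▶ **Theorem 7** (John [20]). *For every seminorm $|\cdot|$ on $\mathbb R^J$ there is a $J\times J$ matrix $S$ with $|a|\le\|Sa\|\le\sqrt J\,|a|$ for all $a$.*

We also use the following factorization. If linear maps $A,S$ between Euclidean spaces satisfy $\|Aa\|\le\gamma\|Sa\|$ for all $a$, then $A=TS$ with $\|T\|\le\gamma$. Indeed, put $T(Sa)=Aa$, and let $T$ vanish on the orthogonal complement of the range of $S$.

## 3 Clustering with Outlier Budgets by Sampling and Merging

In this section we reduce the problem to two properties that concern a single center. Their parameters must be independent of the instance.

**$\alpha$-lists.** There is an $h$ such that every sequence $\sigma$ of at most $h$ requests determines a list $C(\sigma)$ of at most $h$ centers, with the following property. For a finite set $S$ of requests, let $C(S)$ be the union of the lists of all such sequences from $S$. Then, for every center $x$, some member of $C(S)$ $\alpha$-serves all requests of $S$ that $x$ serves.

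**$\alpha'$-merging.** There are a number $t$ and a function $N$ with the following property. Given $L$, a finite set of requests, and centers $x_1,\dots,x_{N(L)}$, one can compute a set $I$ of $L$ indices and a center that $\alpha'$-serves every request served by $x_s$ for at least $t$ indices $s\in I$.

### 3.1 The Algorithm

The algorithm keeps a weight on each request. In each round it samples requests by weight and forms candidate solutions from the sample. For each candidate, it *forgives* missed requests until the remaining ones nearly fit the budgets. It keeps the candidate that needs the least forgiveness and raises the weights of the forgiven requests. Finally, it merges the solutions of the rounds, one center at a time.

Figure 1 gives the details. The parameters are
$$c=2kh,\qquad L=\lceil(1+1/\epsilon)(kt+c)\rceil,\qquad T=N^{(k)}(L),$$
$$\Lambda=\lceil(3n)^{1/c}\rceil,\qquad \eta=\frac{\epsilon}{2\Lambda T},\qquad n_0=\left\lceil\frac1\eta\ln\big(2Th^k(n+1)^{kh}\big)\right\rceil,$$
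where $N^{(i)}$ is the $i$-fold iterate of $N$.

> **Algorithm Sample-and-Merge**
>
> 1. Give every request weight 1.
> 2. **For** $s=1,\dots,T$:
>    - let $\mu$ be the distribution proportional to the weights;
>    - draw a set $S$ of $n_0$ independent samples from $\mu$;
>    - run **Forgive**$(X,\mu)$ for every $X\in C(S)^k$;
>    - let $X_s$ be a candidate whose output $(A_s,Y_s)$ minimizes $\mu(Y_s)$;
>    - multiply the weights in $Y_s$ by $\Lambda$.
> 3. Let $I_0=\{1,\dots,T\}$. **For** $i=1,\dots,k$, merge the $i$-th centers of the solutions $X_s$, $s\in I_{i-1}$, with all radii multiplied by $\alpha$. This gives a set $I_i\subseteq I_{i-1}$ of size $N^{(k-i)}(L)$ and a center $y_i$.
> 4. **Return** $(y_1,\dots,y_k)$.
>
> **Procedure Forgive**$(X,\mu)$
>
> 1. Let $A=\mathrm{miss}_\alpha(X)$ and $Y=\emptyset$. Every request has charge 0.
> 2. **While** the oracle returns a budget $w$ with $w(A)>1+\epsilon$: raise the charge of every $\rho\in A$ at rate $w_\rho$ until some $\rho\in A$ has charge $\mu(\rho)$, and move that request from $A$ to $Y$.
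> 3. **Return** $(A,Y)$.

**Figure 1** The algorithm for clustering with outlier budgets

### 3.2 Analysis

▶ **Lemma 8.** *On a feasible instance, Sample-and-Merge returns an $(\alpha\alpha',(1+\epsilon)^2)$-approximation with probability at least $1/2$. It forms $O(n)$ lists and candidates, where the constant depends only on $k,\epsilon,h,t,N$. Given $\mathrm{miss}_\alpha(X)$, each call of Forgive takes $O(n^2)$ time and at most $n+1$ oracle calls.*

The proof has three steps. We show that each round forgives little weight, deduce that each request is forgiven rarely, and then count the requests missed after merging. Fix a feasible solution $X^*$, and let $R^*$ be the set of requests that it serves.

▶ **Lemma 9.** *The output of Forgive$(X,\mu)$ satisfies $\mu(Y)\le\frac2\epsilon\,\mu(R^*\cap\mathrm{miss}_\alpha(X))$.*

**Proof.** In every iteration, $w(A)>1+\epsilon$ and $w(A\setminus R^*)\le1$. Thus at least a fraction $\epsilon/(1+\epsilon)\ge\epsilon/2$ of the new charge goes to $R^*\cap\mathrm{miss}_\alpha(X)$. No request $\rho$ is charged more than $\mu(\rho)$, so the total charge is at most $\frac2\epsilon\mu(R^*\cap\mathrm{miss}_\alpha(X))$. The total charge is also at least $\mu(Y)$. ◀

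**Proof** (of Lemma 8). Consider one round, conditioned on the earlier ones. Call $X\in C(R)^k$ *bad* if $\mu(R^*\cap\mathrm{miss}_\alpha(X))>\eta$. There are at most $h^k(n+1)^{kh}$ tuples in $C(R)^k$. For each bad tuple, $S$ avoids $R^*\cap\mathrm{miss}_\alpha(X)$ with probability at most $e^{-\eta n_0}$. Hence, with probability at least $1-1/(2T)$, no bad tuple $\alpha$-serves all of $S\cap R^*$.

By the list property, some $X\in C(S)^k$ does $\alpha$-serve all of $S\cap R^*$. This tuple is then not bad, and Lemma 9 gives
$$\mu(Y_s)\le 2\eta/\epsilon=1/(\Lambda T).\tag{1}$$
With probability at least $1/2$, inequality (1) holds in every round. Assume that it does.

Each round multiplies the total weight by at most $1+1/T$, so the final total is less than $3n$. A request forgiven $c$ times would have weight at least $\Lambda^c\ge3n$. Therefore every request lies in fewer than $c$ of the sets $Y_s$.

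Let $Z=\mathrm{miss}_{\alpha\alpha'}(y_1,\dots,y_k)$ and $\rho\in Z$. For each $i$, we have $I_k\subseteq I_i$, so the $i$-th center of $X_s$ $\alpha$-serves $\rho$ for fewer than $t$ indices $s\in I_k$. It follows that $\rho\in A_s$ for at least $L-kt-c$ indices $s\in I_k$. For every $w\in\mathcal W$, we get
$$w(Z)\le\frac{1}{L-kt-c}\sum_{s\in I_k}w(A_s)\le\frac{(1+\epsilon)L}{L-kt-c}\le(1+\epsilon)^2.$$

Finally, a round forms at most $h^k(n_0+1)^{kh}=O(\sqrt n\log^{kh}(n+1))=O(n)$ candidates, and the same bound holds for its lists. Each iteration of Forgive takes $O(n)$ time and removes one request from $A$. ◀

### 3.3 A Sufficient Condition for Merging

Let $\mathcal Y$ be a nonempty set with a family of functions $f_p:\mathcal Y\to\mathbb R_{\ge0}$.

▶ **Definition 10.** *The family is tame if for every $0<\epsilon\le1$ there are $M(\epsilon)$ and $q(\epsilon)$ with the following two properties.*

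*(Splitting) For all $y_1,\dots,y_M\in\mathcal Y$ there are $1\le i_0<M$ and $y\in\mathcal Y$ such that, for every $p$,*
$$f_p(y)\le(1+\epsilon)\min\Big\{\max_{i\le i_0}f_p(y_i),\ \max_{i>i_0}f_p(y_i)\Big\}.$$

*(Helly) Consider finitely many constraints $f_p(y)\le r$ with $r>0$. If any at most $q$ of them have a common solution, then some $y$ satisfies $f_p(y)\le(1+\epsilon)r$ for all of them.*

In the next lemma, $\delta_s(p)$ will be the distance from $p$ to the $s$-th center. We say that $y$ *$\lambda$-fits* an index set $D$ if $f_p(y)\le\lambda\max_{s\in D}\delta_s(p)$ for all $p$. This is preserved when $D$ is enlarged.

▶ **Lemma 11.** *For a tame family and all $b,\epsilon$, there are $t$ and a function $N$, depending only on $b,\epsilon,M(\cdot),q(\cdot)$, such that the following holds. Let $\delta_1,\dots,\delta_{N(L)}$ be nonnegative functions such that every set of $b$ indices has a $(1+\epsilon)$-fit. Then there is a set $I$ of $L$ indices with this property: for any finitely many requests $(p,r)$, each having $\delta_s(p)\le r$ for at least $t$ indices $s\in I$, some $y$ satisfies $f_p(y)\le(1+\epsilon)^3r$ for all of them.*

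**Proof.** Put $q=q(\epsilon)$, $\theta=(1+\epsilon)^{1/q}$, and $M=M(\theta-1)$. For $1\le a\le q$, put $b_a=bM^{a-1}$ and $\lambda_a=(1+\epsilon)\theta^{a-1}$. Write $D<D'$ if every index of $D$ precedes every index of $D'$.

▷ **Claim 12.** For all $a\le q$ and $L$, every sufficiently large index set has an $L$-subset in which any sets $D_1<\dots<D_a$ of size $b_a$ have a common $\lambda_a$-fit.

*Proof.* The case $a=1$ is the hypothesis. Let $a\ge2$. Call a set of $ab_a$ indices *good* if its $a$ consecutive blocks of size $b_a$ have a common $\lambda_a$-fit. We first show that every sufficiently large index set contains a good set.

Use the case $a-1$ to choose $(a+1)b_a$ indices. Cut them into blocks of size $b_a$,
$$E^-<E<E^+<F_1<\dots<F_{a-2},$$
and cut $E$ further into $E_1<\dots<E_M$ of size $b_{a-1}$. For each $i$, the sets $E_i,F_1,\dots,F_{a-2}$ have a common $\lambda_{a-1}$-fit $y_i$.

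Apply the splitting property to $y_1,\dots,y_M$. The resulting $y$ is a $\lambda_a$-fit of $\bigcup_{i\le i_0}E_i$, of $\bigcup_{i>i_0}E_i$, and of each of $F_1,\dots,F_{a-2}$. Enlarge the first union to size $b_a$ using $E^-$, and the second using $E^+$. This gives a good set.

Let $N'$ be a size that guarantees a good subset. Color the $ab_a$-subsets according to whether they are good. By Theorem 6, every sufficiently large index set has a monochromatic subset of size $\max\{L,N'\}$. Its color must be "good", so any $L$ of its indices will do. ◁

Take $I$ from Claim 12 with $a=q$, and set $t=qb_q$. Consider any $q$ of the requests, allowing repetitions. Each has a set of at least $qb_q$ indices $s\in I$ with $\delta_s(p)\le r$. Choose the set whose $b_q$-th element comes first, and take its first $b_q$ elements as a block. Delete everything up to that element from the other sets. Each of them loses at most $b_q$ indices, so we can repeat the step.

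We obtain blocks $D_1<\dots<D_q$, one for each request. Their common fit satisfies $f_p(y)\le\lambda_qr\le(1+\epsilon)^2r$ for all $q$ requests. The Helly property, applied with radii $(1+\epsilon)^2r$, completes the proof. ◀

## 4 Clustering with Outlier Budgets in Euclidean Space

We now establish lists and merging for $j$-flats, with parameters independent of $d$. Put $J=j+1$, and let $\Pi_F$ denote the orthogonal projection onto a flat $F$.

▶ **Lemma 13.** *The $j$-flats have $(1+2\epsilon)$-lists with $h$ depending only on $j$ and $\epsilon$. Each list can be computed in $O_{j,\epsilon}(d)$ time.*

**Proof.** Let a flat $F$ serve a finite set $S$ of requests. We may assume $S\neq\emptyset$, since the empty sequence can list an arbitrary flat. Write $p^*=\Pi_Fp$. The vectors $(1,p^*)/r$, for $(p,r)\in S$, span a space of dimension at most $J$. Choose among them a basis of maximum volume, and call the corresponding requests $(p_i,r_i)$ *anchors*. By Cramer's rule, every $(p,r)\in S$ has an affine representation
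$$p^*=\sum_i\xi_i\frac r{r_i}\,p_i^*,\qquad\sum_i\xi_i\frac r{r_i}=1,\qquad|\xi_i|\le1.\tag{2}$$

Let $H$ initially be the affine hull of the points $p_i$, and define
$$\Phi(H)=\sum_i\|p_i^*-\Pi_Hp_i^*\|^2/r_i^2.$$
Initially $\Phi(H)\le J$. Suppose that some request of $S$ has $\|p-\Pi_Hp^*\|>(1+\epsilon)r$, and let $H'$ be the affine hull of $H$ and $p$. Since $\|p-\Pi_{H'}p^*\|\le r$, we have $\|\Pi_{H'}p^*-\Pi_Hp^*\|>\epsilon r$. Projections are affine, so Pythagoras' theorem, (2), and the Cauchy–Schwarz inequality give
$$\Phi(H)-\Phi(H')=\sum_i\|\Pi_{H'}p_i^*-\Pi_Hp_i^*\|^2/r_i^2>\epsilon^2/J.$$
Replace $H$ by $H'$ and repeat. After at most $J^2/\epsilon^2$ additions, $\|p-\Pi_Hp^*\|\le(1+\epsilon)r$ holds throughout $S$.

Take an $(\epsilon/J)$-net of the unit ball in the direction space of $H$. Since $\|\Pi_Hp_i^*-p_i\|\le r_i$, there are net points $v_i$ with $\|p_i+r_iv_i-\Pi_Hp_i^*\|\le\epsilon r_i/J$. By (2), any $j$-flat through the points $p_i+r_iv_i$ passes within $\epsilon r$ of each $\Pi_Hp^*$. It therefore $(1+2\epsilon)$-serves $S$.

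Accordingly, for a sequence $\sigma$ of at most $J+J^2/\epsilon^2$ requests, we let $H$ be the affine hull of its points and list one flat for every choice of anchors in $\sigma$ and net points. Longer sequences get empty lists. The list size depends only on $j$ and $\epsilon$. ◀

For merging, we first treat a convex model and then transfer the result to flats. Let $\mathcal Y$ be the space of linear maps from $\mathbb R^J$ to a Euclidean space of arbitrary dimension, with the functions $f_{a,v}(y)=\|ya-v\|$.

▶ **Lemma 14.** *This family is tame, with $M$ and $q$ depending only on $J$ and $\epsilon$. For $n$ constraints and target dimension at most $d$, the element promised by the Helly property can be found in $O_{J,\epsilon}(nd)$ time.*

**Proof.** *Splitting.* Let $M=2^\ell$, where $\ell$ is chosen below. Define the seminorm $|a|=\max_{i,i'}\|(y_i-y_{i'})a\|$, and take $S$ from Theorem 7. We can write $y_i-y_1=T_iS$ with $\|T_i\|\le1$. In particular, the Frobenius norms satisfy $\|T_i\|_F^2\le J$.

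For a dyadic interval of indices, consider the difference between the means of the $T_i$ on its two halves. The variance of $T_1,\dots,T_M$ is the sum, over the $\ell$ levels, of one quarter of the average squared Frobenius norm of these differences. This variance is at most $J$. Hence some interval has a difference of norm at most $2\sqrt{J/\ell}$.

Let $i_0$ be the last index of the first half of that interval. Let $y^-$ and $y^+$ be the means of the $y_i$ on its two halves, and put $\Delta=y^+-y^-$. With $\gamma=2J/\sqrt\ell$, we have
$$\|\Delta a\|\le2\sqrt{J/\ell}\,\|Sa\|\le\gamma|a|.$$
Choose $\ell$ so that $6\gamma\sqrt J\le\epsilon$. In particular, $\gamma\le1/2$.

Define $|a|_-$ and $|a|_+$ in the same way as $|a|$, using only the indices at most $i_0$ and only those above $i_0$, respectively. Let $S_-$ and $S_+$ be their matrices from Theorem 7. The triangle inequality gives $|a|\le|a|_-+|a|_++\|\Delta a\|$, and therefore
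$$\|\Delta a\|\le2\gamma(|a|_-+|a|_+)\le3\gamma\,\|(S_-a,S_+a)\|.$$
Factoring once more, we obtain $\Delta=T_-S_-+T_+S_+$ with $\|T_\pm\|\le3\gamma$. Set
$$y=y^-+T_-S_-=y^+-T_+S_+.$$
If $r=\max_{i\le i_0}\|y_ia-v\|$, then $\|y^-a-v\|\le r$ and $|a|_-\le2r$. Thus $\|ya-v\|\le(1+6\gamma\sqrt J)r\le(1+\epsilon)r$. The second expression for $y$ gives the same bound for the indices above $i_0$.

*Helly.* Scale the constraints to the form $\|ya-v\|\le1$. Choose a basis $a_1,a_2,\dots$ of the span of their vectors $a$ by repeatedly taking the vector farthest from the current span. Every $a$ then has coefficients in $[-1,1]$ along the unnormalized Gram–Schmidt vectors. Back substitution gives $a=\sum_i\xi_ia_i$ with $|\xi_i|\le2^{J-i}$, so $\|\xi\|^2\le4^J$.

We maintain the values $u_i=ya_i$, starting from $u_i=v_i$. While some constraint has a residual $e=\sum_i\xi_iu_i-v$ with $\|e\|>1+\epsilon$, we update
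$$u_i\leftarrow u_i-\epsilon4^{-J}\xi_i\,e/\|e\|\qquad\text{for all }i.$$
Let $K=\lceil J4^J/\epsilon^2\rceil$ and $q=J+K$. Suppose that $K$ updates occur. By assumption, some $y^*$ satisfies the basis constraints and the $K$ constraints used. The potential $\sum_i\|u_i-y^*a_i\|^2$ starts at a value of at most $J$. At each update,
$$\sum_i\big\langle\xi_ie/\|e\|,\ u_i-y^*a_i\big\rangle\ge\|e\|-1>\epsilon,$$
so the potential falls by more than $\epsilon^24^{-J}$. After $K$ updates it would be negative. Hence the procedure stops earlier, with the required $y$. ◀

▶ **Lemma 15.** *The $j$-flats have $(1+\epsilon)^4$-merging, with $t$ and $N(\cdot)$ depending only on $j$ and $\epsilon$. Merging takes $O_{j,\epsilon,L}(nd)$ time.*

**Proof.** Let $b=\lceil6J/\epsilon\rceil$. Take $t$ and the number $L'$ of indices that Lemma 11 requires for $b$, $\epsilon$, $L$, and the family of Lemma 14. For each given flat $F_s$, choose an orthonormal basis $e_{s,1},\dots,e_{s,j}$ of its direction space, and let $P_s$ be the linear projector onto that space.

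Color each pair $\{s,s'\}$ by the $j$ numbers $\langle e_{s,i},e_{s',i}\rangle$, rounded to multiples of $1/L'$. If there are enough flats, Theorem 6 gives a monochromatic set $I'$ of size $L'$. Let $\bar e_i$ be the mean of $e_{s,i}$ over $s\in I'$, and let $U$ be a $j$-dimensional subspace containing all $\bar e_i$.

For fixed $i$, the Gram matrix of $(e_{s,i})_{s\in I'}$ has the form $\tau\mathbf 1\mathbf 1^\top+(1-\tau)\mathrm{Id}+E$, with $|\tau|\le1$ and $\|E\|\le1$. Subtracting $\bar e_i$ from the vectors removes the first term and leaves a Gram matrix of norm at most 3. Consequently,
$$\sum_{s\in I'}\langle v,P_sv\rangle=\sum_{i=1}^j\sum_{s\in I'}\langle e_{s,i}-\bar e_i,v\rangle^2\le3j\|v\|^2\qquad\text{for all }v\in U^\perp.\tag{3}$$

Let $Q$ be the projector onto $U^\perp$. For a linear map $y:\mathbb R\times U\to U^\perp$, define
$$f_p(y)=\|Qp-y(1,\Pi_Up)\|.$$
These functions belong to the family of Lemma 14. Moreover, $f_p(y)$ is at least the distance from $p$ to the $j$-flat $\{u+y(1,u):u\in U\}$, which we call the graph of $y$.

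We check the hypothesis of Lemma 11 for $\delta_s(p)=\mathrm{dist}(p,F_s)$. Given $D\subseteq I'$ of size $b$, consider the affine map
$$\phi(p)=\frac1b\sum_{s\in D}Q(p-\Pi_{F_s}p).$$
It satisfies $\|\phi(p)\|\le\max_{s\in D}\delta_s(p)$. Its linear part restricts to a symmetric operator $V$ on $U^\perp$. By (3), the eigenvalues of $V$ are at least $1-3j/b\ge1/(1+\epsilon)$. The linear part of $V^{-1}\phi$ is the identity on $U^\perp$, so $V^{-1}\phi(p)=Qp-y(1,\Pi_Up)$ for some linear $y$. This $y$ is a $(1+\epsilon)$-fit of $D$.

Lemma 11 now gives $I\subseteq I'$ of size $L$ and a map $y$ with $f_p(y)\le(1+\epsilon)^3r$ for every request served by at least $t$ members of $I$. To find such a set, we try all pairs $I\subseteq I'$ of the stated sizes. For each pair we compute $U$ and run the procedure of Lemma 14 on these requests, with radii $(1+\epsilon)^3r$, abandoning it after $K$ updates. At least one run succeeds, and we return its set $I$ and the graph of its output. ◀

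**Proof** (of Theorem 1). By Lemmas 8, 13, and 15, the algorithm returns a $((1+2\epsilon)(1+\epsilon)^4,(1+\epsilon)^2)$-approximation with probability at least $1/2$. Each of the $O(n)$ candidates takes $O(nd+n^2)$ time and $O(n)$ oracle calls, with constants depending on $k$, $j$, and $\epsilon$. Rescaling $\epsilon$ proves the theorem. ◀

## 5 Clustering with Outlier Budgets in Metric Space

Here the centers come from a given nonempty subset of a finite metric space. An *$\epsilon$-ladder* is a sequence of pairs $(x_s,\rho_s)$ of a center and a request, in which $x_s$ serves all earlier requests but does not $(1+\epsilon)$-serve $\rho_s$. A class of metrics has *bounded scatter dimension* if, for every $\epsilon>0$, its $\epsilon$-ladders with equal radii have bounded length [1]. This holds for bounded doubling dimension [1] and for the shortest-path metrics of graphs excluding a fixed minor [7].

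In such a class, an $\epsilon$-ladder whose radii lie within a factor $\Gamma$ of each other has length bounded in terms of $\epsilon$ and $\Gamma$. To see this, round the radii up to powers of $1+\epsilon/3$. The pairs with a given rounded radius form an $(\epsilon/2)$-ladder.

▶ **Lemma 16.** *A class of bounded scatter dimension has $(1+\epsilon)$-lists, and the functions $f_p=\mathrm{dist}(p,\cdot)$ are tame, with bounds that are uniform over the class.*

**Proof.** For a sequence $\sigma$ of requests, let $y(\sigma)$ be the first center, in a fixed order, that serves all of them, if there is one. Let $K$ bound the length of $\epsilon$-ladders with radius ratio $2/\epsilon$, and put $q=K+2$.

Suppose that any at most $q$ requests of a nonempty finite set $S$ have a common center. Start $\sigma$ with a request of smallest radius $r_0$. While $y(\sigma)$ fails to $(1+\epsilon)$-serve some request of $S$, append that request. Every $(p,r)\in S$ shares a center with the first request, so $\mathrm{dist}(p,y(\sigma))\le r+2r_0$. Thus every appended request has $r_0\le r<2r_0/\epsilon$. The appended requests and the corresponding centers form an $\epsilon$-ladder, so the process stops after at most $K$ additions. This proves the Helly property. It also shows that $C(\sigma)=\{y(\sigma)\}$ defines $(1+\epsilon)$-lists.

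Suppose next that splitting fails for $x_1,\dots,x_M$. Since $y=x_s$ does not work with $i_0=s$, each $s<M$ has a point $p_s$ with
$$\mathrm{dist}(p_s,x_s)>(1+\epsilon)r_s,\qquad\text{where }r_s=\max_{s'>s}\mathrm{dist}(p_s,x_{s'}).$$
Let $\Delta$ be the diameter of the sequence. Then $\epsilon r_s<\mathrm{dist}(x_s,x_{s+1})\le\Delta$.

Since $y=x_M$ does not work with $i_0=M-1$, some ball of radius $r'$ contains $x_1,\dots,x_{M-1}$, while $\mathrm{dist}(x_{M-1},x_M)>\epsilon r'$. For $s\le M-2$, this gives
$$\Delta\le2r'+\mathrm{dist}(x_{M-1},x_M)\le\frac3\epsilon\,\mathrm{dist}(x_{M-1},x_M)\le\frac6\epsilon\,r_s.$$
The pairs $(x_s,(p_s,r_s))$ with $s\le M-2$ therefore form an $\epsilon$-ladder with positive radii of ratio at most $6/\epsilon^2$. This bounds $M$. ◀

**Proof** (of Theorem 2). For (i), Lemmas 16 and 11, with $b=1$, give $(1+\epsilon)^3$-merging. We carry it out by trying all index sets and all centers. Lemma 8 and a rescaling of $\epsilon$ give the result.

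For (ii), let the list of a single request consist of one center serving it, if there is one. If a center serves a set of requests, then the listed center of a request of smallest radius 3-serves the whole set. Thus every metric has 3-lists.

To merge, color each triple $s<s'<s''$ according to whether $\mathrm{dist}(x_s,x_{s'})\le\mathrm{dist}(x_{s'},x_{s''})$, and take a monochromatic $L$-set. Let $y$ be its first center if the inequality holds, and its last center otherwise. Suppose that two members serve $(p,r)$. They are at most $2r$ apart, so $y$ is within $2r$ of one of them and 3-serves the request. This is 3-merging with $t=2$, and Lemma 8 applies. ◀

## 6 Norm Objectives with Outliers

Discarding points makes the objective nonconvex in the distances. It remains convex in the vector of missed requests, which is all that we need.

**Proof** (of Corollary 3). Assume $\epsilon\le1/10$. Let $n$ be the number of points, and let $\psi_g$ be the value of $\Psi$ on the $g$-th unit vector. Define the levels
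$$\ell_{g,i}=(1+\epsilon)^i\frac{\epsilon B}{n\psi_g},\qquad 0\le i\le K=\lceil\log_{1+\epsilon}(2n/\epsilon)\rceil.$$
Let $z\in\{1,2\}$ be the exponent of the distances. For $p\in P_g$ and $i<K$, create the request $(p,\ell_{g,i}^{1/z})$. For a nonnegative vector $u$ indexed by the requests, put
$$c_g(u,m)=\sum_{i<K}(\ell_{g,i+1}-\ell_{g,i})\Big(\sum_{p\in P_g}u_{p,i}-m\Big)^+,\qquad \Phi(u)=\frac{\Psi\big((c_g(u,m_g))_g\big)}{(1+\epsilon)B}.$$
The function $\Phi$ is convex and monotone, and $\Phi(0)=0$. Let $\mathcal W$ consist of all $w\ge0$ such that $w\cdot u\le1$ whenever $\Phi(u)\le1$.

Suppose that $\Phi(u)>1$. By monotonicity, the positive part of a subgradient of $\Psi$ is again a subgradient on the nonnegative orthant. The chain rule thus gives a subgradient $v\ge0$ of $\Phi$ at $u$. Since $v\cdot u\ge\Phi(u)$, the vector
$$w=\frac{v}{1-\Phi(u)+v\cdot u}$$
is well defined, belongs to $\mathcal W$, and has $w\cdot u>1$. So $\Phi(u)\le1$ if and only if $w\cdot u\le1$ for all $w\in\mathcal W$. Applying this to $u=\mathbf 1_A/\theta$ implements the separation oracle.

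Suppose that $u_{p,i}$ is the indicator of $D_p>\ell_{g,i}$ for some numbers $D_p\ge0$, and that $m\ge0$ is an integer. Let $P_g'$ be $P_g$ without its $m$ points of largest $D_p$. Exchanging the order of summation gives
$$\sum_{p\in P_g'}\big(\min\{D_p,\ell_{g,K}\}-\ell_{g,0}\big)\le c_g(u,m)\le(1+\epsilon)\sum_{p\in P'_g}D_p.\tag{4}$$
The upper bound, applied to an optimal solution, shows that the instance is feasible.

Compute a $(1+\delta,1+\delta)$-approximation $X$ with $\delta=\epsilon^2$. Put $D_p=(\mathrm{dist}(p,X)/(1+\delta))^z$, and let $u$ be the corresponding indicator vector. Then $\Phi(u/(1+\delta))\le1$. For $m_g'=\lfloor(1+\epsilon)m_g\rfloor$ and every integer $\nu$,
$$(\nu-(1+\delta)m_g)^+\ge(1-\epsilon)(\nu-m'_g)^+.$$
Indeed, if $\epsilon m_g\ge1$ then $m'_g\ge(1+\delta)m_g$. Otherwise $m_g'=m_g$ and $\delta m_g<\epsilon$.

Combining this with the lower bound in (4), for $m=m_g'$, we obtain
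$$\Psi\Big(\Big(\sum_{p\in P'_g}\min\{D_p,\ell_{g,K}\}\Big)_g\Big)\le\frac{(1+\epsilon)(1+\delta)}{1-\epsilon}B+\epsilon B<2B.$$
Since $\psi_g\ell_{g,K}\ge2B$, no remaining point has $D_p\ge\ell_{g,K}$. The objective of $X$ is therefore $(1+O(\epsilon))B$. Rescaling $\epsilon$ completes the proof. ◀

## 7 Lower Bounds on the Line

The randomized Exponential Time Hypothesis implies that there is no constant $C$ such that, for every fixed $g$, a $g$-clique in an $N$-vertex graph can be detected in randomized time $O(N^C)$. This follows from the standard reduction to Clique [10].

We reduce Clique to *tree formulas*. Such a formula has $k$ variables, each ranging over the leaves of its own rooted tree. A literal states that a variable lies in the subtree of a given node, and a clause is a disjunction of literals.

▶ **Lemma 17.** *A tree formula with at most $\omega$ literals per clause can be converted in polynomial time into an instance on the line with $k$ centers. If the formula is satisfiable, the instance is feasible. If the instance has a $(2,1+\frac1{2\omega})$-approximation, the formula is satisfiable.*

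**Proof.** Represent each node by a request, viewed as an interval, and place the roots far apart. If a node of radius $r$ has $\nu$ children, divide its interval into $\nu$ equal parts and put a child of radius $r/(3\nu)$ in the middle of each. The midpoint of a leaf serves that leaf and all its ancestors. The nodes that any one point 2-serves lie on one root-to-leaf path.

Add a unit clause for each root. For each clause with $\omega'$ distinct literals, create a budget with weight $1/(\omega'-\frac12)$ on each of them. Missing fewer than $\omega'$ of these requests costs less than 1, while missing all of them costs more than $1+\frac1{2\omega}$.

A satisfying assignment thus gives a feasible solution. Conversely, an approximation has one center for each tree and 2-serves a literal of every clause. In each tree, choose a leaf in the subtree of the deepest 2-served node. This satisfies the formula. ◀

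**Proof** (of Theorem 4). For the second statement, use $g$ stars whose leaves are the vertices of the graph. The condition $x\ne v$ is a disjunction of $N-1$ literals. For every two variables $x,x'$ and every two equal or nonadjacent vertices $v,v'$, add the clause
$$x\ne v\ \ \text{or}\ \ x'\ne v'.\tag{5}$$
This formula is satisfiable exactly when the graph has a $g$-clique. By Lemma 17, running a $(2,1)$-approximation algorithm up to its time bound and checking the output decides this in time $f(g)N^{O(1)}$, a contradiction.

For the first statement, we replace each star by a gadget with short clauses. Add isolated vertices so that $N=2^{2^\kappa}$, which at most squares $N$. Identify the vertices with bit strings of length $2^\kappa$. An *$\ell$-block* is an aligned dyadic interval of $2^\ell$ positions.

Let $\pi$ be a prefix ending with an $\ell$-block, and let $[\pi]$ be the set of strings that start with $\pi$. Let $[\pi]^+_\ell$ be the set of strings that agree with $\pi$ before its last $\ell$-block and are numerically larger on that block. Define $[\pi]_\ell^-$ in the same way with "smaller". For fixed $\ell$ and a fixed sign, the nonempty sets $[\pi]$ and $[\pi]_\ell^\pm$, together with the set of all strings, form a laminar family. This is a tree with $O(N)$ nodes whose leaves are the strings. Give it a variable $x_\ell^\pm$, for $0\le\ell\le\kappa$. The two trees for $\ell=0$ coincide, and we use one variable for both.

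Given a partition $\mathcal D$ of the positions of $\pi$ into blocks, let $\mathrm{Diff}(\pi,\mathcal D)$ be the disjunction, over all $D\in\mathcal D$, of
$$x_\ell^+\in[\pi_D]_\ell^+\quad\text{or}\quad x_\ell^-\in[\pi_D]_\ell^-.$$
Here $D$ is an $\ell$-block and $\pi_D$ is the prefix of $\pi$ ending with $D$. Literals with empty sets are omitted. If all variables equal $u$, this disjunction holds exactly when $u$ does not start with $\pi$.

For every $\ell\ge1$, each sign, and every $\pi$ ending with an $\ell$-block, add the clause
$$x_\ell^\pm\in[\pi]\quad\text{or}\quad\mathrm{Diff}(\pi,\mathcal D).\tag{6}$$
In this clause, $\mathcal D$ consists of the two halves of the last $\ell$-block of $\pi$ and at most $\kappa$ blocks partitioning the earlier positions. The clause has at most $2\kappa+5$ literals.

All clauses (6) hold when the variables are equal. Conversely, suppose that they hold, and let $u$ be the value of the level-0 variable. We show that $x_\ell^\pm$ agrees with $u$ on the first $e$ positions whenever $2^\ell$ divides $e$, by lexicographic induction on $(e,\ell)$. This is trivial for $\ell=0$. For $\ell\ge1$, let $\pi$ consist of the first $e$ bits of $u$. Each block of $\mathcal D$ either ends before $e$, or ends at $e$ and has level $\ell-1$. By induction, all literals of $\mathrm{Diff}(\pi,\mathcal D)$ are false, so $x_\ell^\pm\in[\pi]$.

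The $2\kappa+1$ variables of a gadget therefore share one value $u$, and $u\neq v$ is expressed by at most two literals of level $\kappa$. Take $g$ gadgets and add the clauses (5). Lemma 17 gives an instance of length $(gN)^{O(1)}$ with
$$k=g(2\kappa+1),\qquad 1/\epsilon=2(2\kappa+5).$$
For fixed $g$, we have $2^{2^{o(k+1/\epsilon)}}=2^{2^{o(\kappa)}}=N^{o(1)}$. The supposed algorithm would thus detect $g$-cliques in time $O(N^C)$ with $C$ independent of $g$, a contradiction. ◀

## References

1. F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *Proc. FOCS*, 2023.
2. A. Agrawal, T. Inamdar, S. Saurabh, and J. Xue. Clustering what matters: Optimal approximation for clustering with outliers. In *Proc. AAAI*, 2023.
3. G. Anegg, H. Angelidakis, A. Kurpisz, and R. Zenklusen. A technique for obtaining true approximations for k-center with covering constraints. *Mathematical Programming*, 192, 2022.
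4. S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *Proc. PODS*, 2019.
5. S. Bandyapadhyay, T. Inamdar, S. Pai, and K. Varadarajan. A constant approximation for colorful k-center. In *Proc. ESA*, 2019.
6. R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2(2), 1981.
7. R. Bourneuf and M. Pilipczuk. Bounding ε-scatter dimension via metric sparsity. In *Proc. SODA*, 2025.
8. B. Bukh and G. Nivasch. One-sided epsilon-approximants. In *A Journey Through Discrete Mathematics*. Springer, 2017.
9. M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *Proc. SODA*, 2001.
10. J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8), 2006.
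11. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.
12. A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.
13. H. Ding and J. Xu. Linear time algorithm for projective clustering. arXiv:1204.6717, 2012.
14. M. Edwards and K. Varadarajan. No coreset, no cry: II. In *Proc. FSTTCS*, 2005.
15. D. Feldman and L. J. Schulman. Data reduction for weighted and outlier-resistant clustering. In *Proc. SODA*, 2012.
16. Q. Feng, Z. Zhang, Z. Huang, J. Xu, and J. Wang. Improved algorithms for clustering with outliers. In *Proc. ISAAC*, 2019.
17. D. Goyal, R. Jaiswal, and A. Kumar. FPT approximation for constrained metric k-median/means. In *Proc. IPEC*, 2020.
18. S. Har-Peled. No coreset, no cry. In *Proc. FSTTCS*, 2004.
19. S. Har-Peled and K. Varadarajan. Projective clustering in high dimensions using core-sets. In *Proc. SoCG*, 2002.
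20. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.
21. R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. In *Proc. STOC*, 2018.
22. A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM*, 57(2), 2010.
23. A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, 1962.
24. A. Pór. Universality of vector sequences and universality of Tverberg partitions. arXiv:1805.07197, 2018.
25. F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30, 1930.
26. M. Tukan, X. Wu, S. Zhou, V. Braverman, and D. Feldman. New coresets for projective clustering and applications. In *Proc. AISTATS*, 2022.
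27. K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. In *Proc. SODA*, 2012.
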